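\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bt}{\bm\theta}
\newcommand{\eps}{\varepsilon}

\title{Five Minimax Rates for Link Prediction in Multi-Relational Networks under a Margin Condition}
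\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study link prediction in latent variable models for multi-relational networks with $N$ entities, when all edge probabilities are separated from $1/2$. For Lipschitz score functions, Wang, Tang and Liu (2020) bounded the expected number of links mispredicted by maximum likelihood by $O(N\log N)$. We determine the best possible order for every known continuous score on a compact domain, with the number of relations, the margin and the observation probability fixed. Apart from a degenerate case, the minimax number of errors has order $N$, $\log^2N$, $\log N$ or $1$, or is exponentially small in $N$. Explicit conditions on the score decide between these five cases, and all of them occur. For small margins, the distance model admits a bounded expected number of errors in every fixed dimension, while the bilinear model requires order $N$ errors from dimension three onward. We also construct a Lipschitz score for which maximum likelihood makes order $N\log N$ errors although the minimax number is exponentially small.
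\end{abstract}

\section{Introduction}

A multi-relational network (MRN) records which of $K$ relations hold between each ordered pair of $N$ entities. Knowledge bases are the standard example. They are observed only in part, and a central task is to decide which links should be present. Latent variable models approach this task by giving each entity an embedding and each relation a parameter vector. A score function turns these vectors into the log odds of an edge. The idea goes back to the latent space model of \citet{hoff}. Two common scores are the distance model \citep{bordes} and the bilinear model \citep{yang}.

\citet{wtl} analyzed the (penalized) maximum likelihood estimator for a general Lipschitz score. Their Corollary 3 concerns link prediction, that is, deciding for each edge whether its probability exceeds $1/2$. It assumes that all probabilities are at distance at least $\eps$ from $1/2$. With $m$ parameters and $n$ expected observations, it bounds the expected proportion of wrong decisions by $O(\frac mn\log\frac nm)$. In their asymptotic regime only $N$ grows, so this means $O(N\log N)$ wrong links. They state lower bounds for their other two losses, but none for this one.

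Related bounds for low-rank models are of similar size. \citet{acl} obtain an excess misclassification risk of order $rN\log N/n$ for matrices of rank $r$ under a margin condition. The bound of \citet{lw} for tensors of sign-rank $r$ has order $rN/n$ in the most favorable case. These results, like the general theory of classification with a margin \citep{mn}, allow a number of errors at least proportional to the number of parameters. Exponentially small errors are known when the regression function can be estimated pointwise \citep{at}, and in block models with large, separated communities \citep{zz}. Neither condition is available here, because the embeddings are arbitrary and may form groups of any size.

In this paper, we find the order of the minimax number of wrong links for every continuous score on a compact domain. The score is known, and $K$, $\eps$ and the observation probability are fixed. Leaving aside models in which the correct decision is constant within each relation, the only possible orders are
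\[
N,\qquad \log^2N,\qquad \log N,\qquad 1,\qquad\text{exponentially small in }N .
\]
Thus $N\log N$ is never optimal, and no score has an order such as $\sqrt N$ or $\log\log N$. The order depends on the ways in which an entity can be mistaken for others. For small margins, the distance model has order $1$ in every fixed dimension, although it has order $N$ unknown parameters. If the observation probability decreases while $n/m$ stays large, its minimax proportion of errors has order $(m/n)^2$. On the other hand, the bound of \citet{wtl} cannot be improved for their estimator. We give a Lipschitz score for which that estimator makes order $N\log N$ errors, while another predictor makes none with probability exponentially close to one.

Two ingredients have well-known precedents. The $\log^2N$ lower bound uses the fact that a planted subgraph of small logarithmic size cannot be found \citep{av,hwx}. One of our predictors repeatedly removes a large group and continues on the rest, as \citet{acx} do for clustering. To our knowledge, the classification, the conditions behind it and the rates for the distance model are new.

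Section \ref{sec:setup} describes the model and the loss. Section \ref{sec:main} contains the upper bounds, the lower bounds and two extensions. Section \ref{sec:examples} works out specific scores, and Section \ref{sec:conclusion} discusses limitations.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\sigma(x)=e^x/(1+e^x)$, $x_+=\max\{x,0\}$ and $\sgn(x)=1_{x\ge0}$. Scalar functions act on vectors coordinatewise. The symbol $\|\cdot\|$ denotes the maximum norm, $\|\cdot\|_2$ the Euclidean or Frobenius norm, and $\avg$ an arithmetic mean. For a vector $p$ of probabilities, $\Ber(p)$ is the product Bernoulli law with mean $p$. For a set $I$ of coordinates, $p^I=\prod_{l\in I}p_l$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the score, its domain, $K$ and $\eps$. They depend on the observation probability $\gamma$ only where $\gamma$ is declared fixed. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $N$, or throughout a range stated explicitly.

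\subsection{Model}
We use the model of \citet{wtl}. The set of edges is $\Lambda=[N]^2\times[K]$, loops included. Entity $i$ has an embedding $\bt_i\in\cE\subset\mathbb R^{d_E}$, and relation $k$ has a parameter $\bw_k\in\cR\subset\mathbb R^{d_R}$. Together they form $\bx\in\Theta=\cE^N\times\cR^K$. Given a score $\phi:\cE^2\times\cR\to\mathbb R$, put
\[
M_\lambda(\bx)=\sigma\big(\phi(\bt_i,\bt_j,\bw_k)\big),\qquad \lambda=(i,j,k).
\]
The variables $Y_\lambda\sim\Ber(M^*_\lambda)$ are independent, where $M^*=M(\bx^*)$. Each edge belongs to a random set $\cS$ with probability $\gamma\in(0,1]$, independently of everything else. The data are $\cS$ and $(Y_\lambda)_{\lambda\in\cS}$. We set $m=Nd_E+Kd_R$ and $n=\gamma N^2K$.

Write $\langle\bu,\bv\rangle_{\bm y}=\bu^T\diag(\bm y)\bv$. The three scores considered by \citet{wtl} have embeddings in $\mathbb R^d$ and are
\begin{align}
\text{distance:}\quad&\phi(\bu,\bv,(\bm z,\tau))=\tau-\|\bu+\bm z-\bv\|_2^2,\label{eq:dist}\\
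\text{bilinear:}\quad&\phi(\bu,\bv,\bm y)=\langle\bu,\bv\rangle_{\bm y},\label{eq:bil}\\
\text{combined:}\quad&\phi(\bu,\bv,(\bm z,\bm y))=\langle\bu+\bm z-\bv,\ \bu+\bm z-\bv\rangle_{\bm y}.\label{eq:comb}
\end{align}
For these scores, $\cE$ and $\cR$ are always Euclidean balls centered at the origin.

The next two assumptions are in force throughout. The second is Assumption 4 of \citet{wtl}.

\begin{assumption}\label{as:cont}
The sets $\cE$ and $\cR$ are compact, and $\phi$ is continuous.
\end{assumption}

\begin{assumption}\label{as:margin}
For a fixed $\eps\in(0,1/2)$, the true parameter belongs to
\[
\Theta_\eps=\{\bx\in\Theta:\ |M_\lambda(\bx)-1/2|\ge\eps\text{ for all }\lambda\in\Lambda\}.
\]
\end{assumption}

\subsection{Estimation}
The \emph{label} of an edge under $\bx$ is $\sgn(M_\lambda(\bx)-1/2)$. Let $Y^*$ be the tensor of true labels. A \emph{predictor} is any function $\hat Y\in\{0,1\}^\Lambda$ of the data. It may use $\phi$, $\eps$ and $\gamma$. The predictor of \citet{wtl} consists of the labels under a maximizer over $\Theta$ of
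\begin{equation}\label{eq:pmle}
l(\bx)-\rho_1\|\bx\|_1-\rho_2\|\bx\|_2^2,
\end{equation}
where $l$ is the log-likelihood and $\rho_1,\rho_2\ge0$.

\subsection{Evaluation criteria}
The link prediction error is $\widehat{err}=|\Lambda|^{-1}\sum_\lambda1_{\hat Y_\lambda\ne Y^*_\lambda}$. It is convenient to count errors, so we study
\[
R_N=KN^2\,\inf_{\hat Y}\sup_{\bx^*\in\Theta_\eps}E[\widehat{err}].
\]
We also use an auxiliary loss. For two label tensors, $\vc(Y',Y'')$ is the smallest size of a set of entities that contains an endpoint of every edge on which they differ. This vertex cover number satisfies the triangle inequality.

\section{Main Results}\label{sec:main}

We first define the four conditions that govern $R_N$. Section \ref{sec:upper} gives an upper bound when a condition fails, and Section \ref{sec:lower} gives a lower bound when it holds. The number of relations $K$ is fixed throughout. The proofs are in the Appendix.

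For $\bw=(\bw_1,\dots,\bw_K)$ and $\bu,\bv\in\cE$, collect the edge probabilities in both directions in the vector
\[
P(\bu,\bv)=\Big(\big(\sigma(\phi(\bu,\bv,\bw_k))\big)_{k\in[K]},\ \big(\sigma(\phi(\bv,\bu,\bw_k))\big)_{k\in[K]}\Big)\in(0,1)^{2K}.
\]
Put $S(\bu,\bv)=\sgn(P(\bu,\bv)-1/2)$ and $Q(\bu,\bv)=\Ber(P(\bu,\bv))$. The dependence on $\bw$ is suppressed.

\begin{definition}
A set $A\subseteq\cE$ is \emph{admissible} for $\bw$ if every coordinate of $P(\bu,\bv)$ is at distance at least $\eps$ from $1/2$ for all $\bu,\bv\in A$, including $\bu=\bv$. A \emph{system} is a tuple $(\bw,\mu,\bb,\bc)$ in which $\mu$ is a probability measure on $\cE$ and $\supp\mu\cup\{\bb,\bc\}$ is admissible for $\bw$. It is \emph{flat at $p$} if $P(\bu,\bv)=p$ for all $\bu,\bv\in\supp\mu$.
\end{definition}

Any assignment of the entities to points of an admissible set gives a member of $\Theta_\eps$.

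\begin{definition}
The four \emph{obstructions} are the following conditions.
\begin{enumerate}
\item[(O1)] \emph{Twins.} For some $\bw$ and admissible $\{\ba,\bb,\bc\}$,
\[
P(\ba,\ba)=P(\ba,\bb)=P(\bb,\bb),\qquad S(\ba,\bc)\ne S(\bb,\bc).
\]
\item[(O2)] \emph{Hidden group.} For some $\bw$ and admissible $\{\ba,\bb,\bc\}$,
\[
P(\ba,\ba)=P(\ba,\bb),\qquad S(\ba,\bc)\ne S(\bb,\bc).
\]
\item[(O3)] \emph{Impostor.} Some system is flat at some $p$, has $P(\bu,\bc)$ constant over $\bu\in\supp\mu$, and satisfies
\[
\int Q(\bb,\bu)\,d\mu(\bu)=\Ber(p),\qquad S(\bu,\bc)\ne S(\bb,\bc)\ \text{ for }\bu\in\supp\mu.
\]
\item[(O4)] \emph{Ambiguous pair.} Two systems are flat at the same $p$ and give the same law $\int Q(\bb,\bu)\otimes Q(\bc,\bu)\,d\mu(\bu)$, but different values of $\big(S(\bb,\bb),S(\bb,\bc)\big)$.
\end{enumerate}
\end{definition}

These conditions involve neither $N$ nor $\gamma$. They are nested:
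\[
\text{(O1)}\Rightarrow\text{(O2)}\Rightarrow\text{(O3)}\Rightarrow\text{(O4)}.
\]
For the second implication, let $\mu$ be the point mass at $\ba$, and note that $P(\ba,\bb)=P(\ba,\ba)$ implies $P(\bb,\ba)=P(\ba,\ba)$. For the third, compare the given system with the one in which $\bb$ is replaced by a point of $\supp\mu$.

\subsection{Upper bounds}\label{sec:upper}

The first lemma is the standard finite-class bound under a margin condition; compare \citet{mn}.

\begin{lemma}\label{lem:erm}
For all $N$ and $\gamma$, we have $R_N\le CN/\gamma$.
\end{lemma}

The next lemma produces the gap between $N$ and $\log^2N$. Without twins, the errors can be confined to edges whose endpoints \emph{both} lie in a small set.

\begin{lemma}\label{lem:conf}
Suppose that (O1) fails and that $\nu=\gamma N$ exceeds a sufficiently large constant. There is a data-dependent set $\cC\subseteq\Theta_\eps$ with $\Pr(\bx^*\notin\cC)\le C\nu^{-2}$ for every $\bx^*\in\Theta_\eps$. The labels of any two members of $\cC$ differ on at most $C\gamma^{-2}\log^2\nu$ edges, and these edges have at most $C\gamma^{-2}\log\nu$ distinct endpoints.
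\end{lemma}

Without hidden groups, a bounded number of entities accounts for all errors on average.

\begin{lemma}\label{lem:peel}
Let $\gamma$ be fixed. If (O2) fails, some predictor $\tilde Y$ satisfies $E[\vc(\tilde Y,Y^*)]\le C$ for all $\bx^*\in\Theta_\eps$. If (O3) fails, then $R_N\le C$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\gamma$ be fixed and $N$ be large. Under Assumptions \ref{as:cont} and \ref{as:margin}, we have $R_N\le CN$. Moreover,
\[
R_N\le\begin{cases}C\log^2N&\text{if (O1) fails},\\ C\log N&\text{if (O2) fails},\\ C&\text{if (O3) fails},\\ e^{-cN}&\text{if (O4) fails}.\end{cases}
\]
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

Each obstruction leads to a hard network. Twins can be distinguished only through $\bc$, so one entity at $\bc$ creates order $N$ uncertain labels. Under (O2), order $\log N$ copies of $\bb$ can hide among copies of $\ba$, even when order $\log N$ copies of $\bc$ are present. Under (O3), a single copy of $\bb$ can still hide among entities drawn from $\mu$. Under (O4), the rest of the network does not resolve the labels within one pair.

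The last lower bound needs a nondegeneracy condition.

\begin{assumption}\label{as:nondeg}
For some $\bw$ and admissible $\{\ba,\bb,\bc\}$, we have $S(\ba,\bc)\ne S(\bb,\bc)$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let $\gamma$ be fixed and $N$ be large. Under Assumptions \ref{as:cont} and \ref{as:margin},
\[
R_N\ge\begin{cases}cN&\text{if (O1) holds},\\ c\log^2N&\text{if (O2) holds},\\ c\log N&\text{if (O3) holds},\\ c&\text{if (O4) holds},\\ e^{-CN}&\text{if Assumption \ref{as:nondeg} holds}.\end{cases}
\]
\end{theorem}

Since the obstructions are nested, Theorems \ref{thm:upper} and \ref{thm:lower} give the classification.

\begin{theorem}\label{thm:class}
Let $K$, $\eps$ and $\gamma$ be fixed. Under Assumptions \ref{as:cont}--\ref{as:nondeg},
\[
R_N\asymp\begin{cases}N&\text{if (O1) holds},\\ \log^2N&\text{if (O2) holds and (O1) fails},\\ \log N&\text{if (O3) holds and (O2) fails},\\ 1&\text{if (O4) holds and (O3) fails}.\end{cases}
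\]
In the remaining case (O4) fails, and $-\log R_N\asymp N$.
\end{theorem}

\begin{remark}
If Assumption \ref{as:nondeg} fails, all edges of a relation have the same label. A majority vote within each relation then gives $R_N\le e^{-cN^2}$ for fixed $\gamma$ and large $N$.
\end{remark}

\subsection{Extensions}

\subsubsection{Vanishing observation probability}
For the first two classes and for the distance model, we also determine the dependence on $\gamma$.

\begin{theorem}\label{thm:sparse}
Let $K$ and $\eps$ be fixed, and let Assumptions \ref{as:cont} and \ref{as:margin} hold. Uniformly over all $N$ and $\gamma$ for which $n/m$ exceeds a sufficiently large constant,
\[
\inf_{\hat Y}\sup_{\bx^*\in\Theta_\eps}E[\widehat{err}]\asymp
\begin{cases}
\frac mn&\text{if (O1) holds},\\[2pt]
\left(\frac mn\log\frac nm\right)^2&\text{if (O2) holds and (O1) fails},\\[2pt]
\left(\frac mn\right)^2&\text{for the distance model \eqref{eq:dist} with $\eps$ small enough}.
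\end{cases}
\]
\end{theorem}

The middle rate is the square of the rate in Corollary 3 of \citet{wtl}.

\subsubsection{Maximum likelihood}
The order $N\log N$ in that corollary is nevertheless attained by the estimator it describes. Imposing the margin as a constraint does not help.

\begin{theorem}\label{thm:mle}
Fix $K$, $\gamma$ and $\eps\le1/8$, and let $\cE=\cR=[-1,1]$. There is a Lipschitz score, independent of $N$, for which $-\log R_N\asymp N$ and the following holds for a suitable sequence $\bx^*\in\Theta_\eps$. If $\rho_1+\rho_2=o(\log N)$, then with probability tending to one, every maximizer of \eqref{eq:pmle} over $\Theta$ has at least $cN\log N$ wrong labels. The same is true of every maximizer over $\Theta_\eps$.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Distance, bilinear and combined scores}

\begin{proposition}\label{prop:models}
Fix $K$, $\gamma$, $d$ and the balls $\cE,\cR$. For every sufficiently small fixed $\eps$, the order of $R_N$ is as follows.
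\begin{center}
\begin{tabular}{lccc}
\hline
Score&$d=1$&$d=2$&$d\ge3$\\
\hline
Distance \eqref{eq:dist}&$1$&$1$&$1$\\
Bilinear \eqref{eq:bil}&$-\log R_N\asymp N$&$\log^2N$&$N$\\
Combined \eqref{eq:comb}&Assumption \ref{as:nondeg} fails&$1$&$N$\\
\hline
\end{tabular}
\end{center}
\end{proposition}

The first row rests on the identity
\begin{equation}\label{eq:identity}
2\phi(\bu,\bu,\bw_k)-\phi(\bu,\bv,\bw_k)-\phi(\bv,\bu,\bw_k)=2\|\bu-\bv\|_2^2 .
\end{equation}
It shows that a large group of nearby entities can recognize its own members. In the other two models the quadratic form may be indefinite, and its null directions produce twins when $d\ge3$.

\subsection{A score with rate $\log N$}

Let $\cE=\cR=[-1,1]$. Take Lipschitz functions $h_1,\dots,h_4:\cE\to[0,1]$ with disjoint supports, and points $\theta^{(s)}$ with $h_s(\theta^{(s)})=1$. Define a Lipschitz score by
\[
\sigma(\phi(\theta,\theta',w))=\frac12+\frac{(-w)_+}5+\frac{w_+}{10}\sum_{s,t=1}^4A_{st}h_s(\theta)h_t(\theta'),\qquad
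A=\begin{pmatrix}2&2&2&2\\2&2&2&2\\3&1&2&-2\\1&1&-2&2\end{pmatrix}.
\]

\begin{proposition}\label{prop:log}
For this score and any fixed $K$, $\gamma$ and $\eps\le1/10$, we have $R_N\asymp\log N$.
\end{proposition}

One entity at $\theta^{(3)}$ is invisible in a random mixture of $\theta^{(1)}$ and $\theta^{(2)}$, because the entries $3$ and $1$ average to $2$. Two such entities expose each other through the correlation of their edges.

\section{Concluding remarks}\label{sec:conclusion}

Under a margin condition, the number of parameters does not determine the difficulty of link prediction. With $K$, $\eps$ and $\gamma$ fixed, nondegenerate continuous scores on compact domains fall into five classes. The three scores studied by \citet{wtl} already occupy four of them.

The results concern orders of magnitude. Our constants come from compactness and may be very large, and we make no claim that the predictors are computationally practical. Theorem \ref{thm:mle} uses a specially built score. It leaves open whether maximum likelihood attains the minimax order for the distance model. Another open case is that of growing $K$, where relations as well as entities can be rare.

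\appendix
\section*{Appendix}

Choose $\beta>0$ such that $\beta\le\sigma(\phi)\le1-\beta$. Put $Z_\lambda=\gamma^{-1}1_{\lambda\in\cS}Y_\lambda$. These variables are independent, take values in $[0,1/\gamma]$, and have means $M^*_\lambda$ and variances at most $1/\gamma$. For a set $F$ of edges, coefficients $|a_\lambda|\le1$ and $0<\eta\le1$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\sum_{\lambda\in F}a_\lambda(Z_\lambda-M^*_\lambda)\Big|>\eta|F|\Big)\le2e^{-\gamma\eta^2|F|/3}.
\end{equation}
We write $P_{ij}=P(\bt_i,\bt_j)$ and $S_{ij}=S(\bt_i,\bt_j)$, at the true parameter unless stated otherwise. The vector $Z_{ij}\in\mathbb R^{2K}$ lists the corresponding $Z_\lambda$, and $Z_{ij,l}$ is its $l$th coordinate. Exchanging $i$ and $j$ only permutes coordinates.

Let $0<\eta\le\eps$. By uniform continuity, $\cE$ has a partition into $q=q(\eta)$ \emph{cells} such that, for every $\bw$, the vector $P$ varies by at most $\eta$ on each product of two cells. The entities whose embeddings under $\bx$ lie in one cell form an \emph{$\bx$-class}. For $\bx\in\Theta_\eps$, the labels $S_{ij}$ under $\bx$ depend only on the classes of $i$ and $j$.

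\begin{proof}[Proof of Lemma \ref{lem:erm}]
Take $\eta=\eps$. The members of $\Theta_\eps$ have at most $H=q^N2^{Kq^2}$ different label tensors. Choose one that agrees with the largest number of observed $Y_\lambda$.

Consider a tensor with $t$ wrong labels. On each of these edges, let $X_\lambda$ be $0$ if the edge is unobserved, $1$ if $Y_\lambda$ equals the wrong label, and $-1$ otherwise. With $e^{2s}=(1+2\eps)/(1-2\eps)$,
\[
E[e^{sX_\lambda}]\le1-\gamma+\gamma\sqrt{1-4\eps^2}\le e^{-2\gamma\eps^2}.
\]
The tensor can be chosen only if $\sum X_\lambda\ge0$, which has probability at most $e^{-2\gamma\eps^2t}$. Hence the probability of at least $t$ errors is at most $\min\{1,He^{-2\gamma\eps^2t}\}$. Integration gives $R_N\le(1+\log H)/(2\gamma\eps^2)$.
\end{proof}

The next lemma makes the absence of an obstruction quantitative. Call a system \emph{$\delta$-flat at $p\in[0,1]^{2K}$} if $\iint\|P(\bu,\bv)-p\|\,d\mu\,d\mu\le\delta$. Its \emph{mismatch} is $\mu\{\bu:S(\bu,\bc)\ne S(\bb,\bc)\}$.

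\begin{lemma}\label{lem:compact}
There are $\delta\in(0,\eps]$ and an integer $r\ge1$ with the following properties.
\begin{enumerate}[(a)]
\item Suppose (O1) fails. If $\{\ba,\bb,\bc\}$ is admissible and both $P(\ba,\bb)$ and $P(\bb,\bb)$ are within $\delta$ of $P(\ba,\ba)$, then $S(\ba,\bc)=S(\bb,\bc)$.
\item Suppose (O2) fails. A system that is $\delta$-flat at $p$ has mismatch at most $\eps/4$ if $\int(P(\bb,\bu)_l-p_l)^2\,d\mu\le\delta$ for all $l$.
\item Suppose (O3) fails. A system that is $\delta$-flat at $p$ has mismatch at most $\eps/4$ if
\[
\Big|\int\big(P(\bb,\bu)^I-p^I\big)\,g(P(\bc,\bu))\,d\mu(\bu)\Big|\le\delta
\]
for all $I\subseteq[2K]$ and all monomials $g$ of degree at most $r$.
\item Suppose (O4) fails. Two systems that are $\delta$-flat at the same $p$ have the same $\big(S(\bb,\bb),S(\bb,\bc)\big)$ if their moments $\int P(\bb,\bu)^IP(\bc,\bu)^{I'}d\mu$ differ by at most $2\delta$ for all $I,I'\subseteq[2K]$.
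\item In the distance model, a system that is $\delta$-flat at $p$ has mismatch at most $\eps/4$ if $\|\int P(\bb,\bu)\,d\mu-p\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give probability measures on $\cE$ the weak topology. If $\mu_j\to\mu$, every point of $\supp\mu$ is a limit of points of $\supp\mu_j$. Admissibility is a closed condition, so the set of systems is compact. On admissible pairs, the function $x\mapsto\sgn(x-1/2)$ can be replaced by a continuous function that agrees with it when $|x-1/2|\ge\eps$. Therefore $S(\bb,\bb)$, $S(\bb,\bc)$ and the mismatch are continuous functions of the system. So are all the integrals in the statement.

Each assertion remains true when $\delta$ decreases or $r$ increases. If one of them fails for all $\delta$ and $r$, take counterexamples with $\delta\to0$ and $r\to\infty$, and pass to a convergent subsequence.

In (a), the limit satisfies (O1). In the other parts, the limiting systems are flat at the limiting $p$. In (b), (c) and (e), the limiting mismatch is positive.

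In (b), we get $P(\bb,\bu)=p=P(\bu,\bu)$ on $\supp\mu$. A point of the support with mismatching labels gives (O2).

In (c), the integrals vanish for all polynomials $g$, hence for all continuous $g$. Thus, for $\bu\sim\mu$,
\[
E\big[P(\bb,\bu)^I\mid P(\bc,\bu)\big]=p^I\quad\text{almost surely, for all }I.
\]
The mismatch event is determined by $P(\bc,\bu)$. We can therefore choose a value $y$ of $P(\bc,\bu)$ in this event whose conditional law $\mu_y$ satisfies all these identities and is concentrated on the closed set $\{\bu\in\supp\mu:P(\bc,\bu)=y\}$. A law on a discrete cube is determined by the means of the products of its coordinates. Hence $\int Q(\bb,\bu)\,d\mu_y=\Ber(p)$, and $(\bw,\mu_y,\bb,\bc)$ satisfies (O3).

In (d), the same fact about moments shows that the two limits satisfy (O4).

In (e), identity \eqref{eq:identity} shows first that $\mu$ is a point mass, and then that $\bb$ is its atom. The mismatch is then zero, a contradiction.
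\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Take $\eta=\delta/9$ and $L=\lceil24\eta^{-2}\gamma^{-1}\log(e\nu)\rceil$. For large $\nu$ we have $L\le N$. Let $\cC$ consist of the $\bx\in\Theta_\eps$ that pass the two tests
\begin{gather}
\Big\|\sum_{i\in A,\,j\in B}(Z_{ij}-P_{ij}(\bx))\Big\|\le\eta|A||B|\quad\text{for all }A,B\subseteq[N]\text{ with }|A|,|B|\ge L,\label{eq:test1}\\
\sum_{i\in[N]}\sum_B\Big(\Big\|\sum_{j\in B}(Z_{ij}-P_{ij}(\bx))\Big\|-\eta|B|\Big)_+\le\gamma^{-2}.\label{eq:test2}
\end{gather}
In \eqref{eq:test2}, $B$ ranges over the $\bx$-classes of size at least $L$.

\emph{Coverage.} For $s\ge L$, there are at most $(eN/s)^s\le(e\nu)^s$ sets of size $s$. Also $st\ge L(s+t)/2$ for $s,t\ge L$. By \eqref{eq:bern}, $\bx^*$ fails \eqref{eq:test1} with probability at most
\[
4K\sum_{s,t\ge L}(e\nu)^{s+t}(e\nu)^{-4(s+t)}\le C\nu^{-2}.
\]
Let $X$ be one coordinate of an inner sum in \eqref{eq:test2} at $\bx^*$, and put $y=\gamma|B|$. The Cauchy--Schwarz inequality and \eqref{eq:bern} give
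\[
E(|X|-\eta|B|)_+\le\gamma^{-1}\sqrt{2y}\,e^{-\eta^2y/6}\le C\gamma^{-1}e^{-\eta^2y/8}\le C\gamma^{-1}\nu^{-3}.
\]
The left side of \eqref{eq:test2} therefore has mean at most $C\gamma^{-2}\nu^{-2}$. Markov's inequality completes the coverage bound.

\emph{Large atoms.} Let $\bx,\bx'\in\cC$. In the rest of this proof, $P,S$ refer to $\bx$ and $P',S'$ to $\bx'$. An \emph{atom} is an intersection of an $\bx$-class with an $\bx'$-class. It is \emph{large} if it has at least $L$ members. Let $T$ be the union of the other atoms, so that $|T|\le q^2L$. Applying \eqref{eq:test1} to two large atoms, under both parameters, yields
\begin{equation}\label{eq:close}
\|P_{uv}-P'_{uv}\|\le4\eta\qquad(u,v\notin T).
\end{equation}
Since $4\eta<2\eps$, the labels agree when both endpoints are outside $T$.

Suppose that $u,v\notin T$ are in the same $\bx$-class. Then $S_{iu}=S_{iv}$ for all $i$. By \eqref{eq:close}, both $P'_{uv}$ and $P'_{vv}$ are within $9\eta=\delta$ of $P'_{uu}$. Lemma \ref{lem:compact}(a) gives $S'_{iu}=S'_{iv}$ for all $i$ as well. The same reasoning applies with the two parameters exchanged.

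Join two large atoms if they share an $\bx$-class or an $\bx'$-class. Let $W$ be the union of the atoms in a connected component. We have shown that, for every entity $i$, both $S_{iu}$ and $S'_{iu}$ are constant over $u\in W$.

\emph{Edges between $T$ and $W$.} Let $W_1$ be the union of the $\bx$-classes that meet $W$, and define $W_2$ likewise for $\bx'$. All these classes have size at least $L$. Both $W_1\setminus W$ and $W_2\setminus W$ lie in $T$.

Fix a coordinate $l$. Let $J\subseteq T$ be any set of entities $i$ with $S_{iu,l}=1$ and $S'_{iu,l}=0$ for $u\in W$. The first equality extends to $W_1$ and the second to $W_2$. The margin and \eqref{eq:test2} imply
\begin{align*}
\sum_{i\in J,\,u\in W_1}(Z_{iu,l}-\tfrac12)&\ge(\eps-\eta)|J||W|-\gamma^{-2},\\
\sum_{i\in J,\,u\in W_2}(Z_{iu,l}-\tfrac12)&\le-(\eps-\eta)|J||W|+\gamma^{-2}.
\end{align*}
On subtracting, the terms with $u\in W$ cancel. Thus
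\begin{equation}\label{eq:cancel}
\eps|J||W|\le2\gamma^{-2}+\sum_{i\in J,\,u\in T}(Z_{iu,l}+\tfrac12).
\end{equation}
The same bound holds for disagreements in the opposite direction.

Enlarge $T$ to a set of size $\max\{|T|,L\}$ and apply \eqref{eq:test1} to it. Since $Z\ge0$, the right side of \eqref{eq:cancel} is at most $CL^2$. Sum over the boundedly many components and coordinates, and add the $K|T|^2$ edges inside $T$. This gives at most $CL^2$ disagreements.

Finally, take $J$ to be a singleton in \eqref{eq:cancel} and use $Z\le1/\gamma$. Every component that carries a disagreement has $|W|\le CL/\gamma$. This bounds the number of endpoints.
\end{proof}

The remaining upper bounds start by finding a large, nearly homogeneous set of entities. It need not be close to a single class.

\begin{lemma}\label{lem:seed}
Fix $\eta\in(0,\eps]$. For every nonempty $G\subseteq[N]$, there is a rule that uses only the data on $G^2\times[K]$ and returns $B\subseteq G$ and $p\in[0,1]^{2K}$, with $|B|\ge|G|/q$. Except with probability $Ce^{-c\gamma|G|}$,
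\begin{equation}\label{eq:seed}
\avg_{u,v\in B}\|P_{uv}-p\|\le2\eta .
\end{equation}
The constants may depend on $\eta$, but not on $\gamma$.
\end{lemma}

\begin{proof}
Put $g=|G|$ and define $\xi$ by $2K\sqrt{3\xi}=\eta/q^2$. Restrict all tensors to $G^2\times[K]$. Fixed finite nets of $\cE$ and $\cR$ give at most $e^{Cg}$ tensors $M(\bx)$, one of which, $M^\circ$, is entrywise within $\xi$ of $M^*$. Let $\hat M=M(\hat\bx)$ minimize $\|Z-M(\bx)\|_2$ among them. Then
\[
\|\hat M-M^*\|_2^2\le\|M^\circ-M^*\|_2^2+2\langle Z-M^*,\hat M-M^\circ\rangle\le3\xi Kg^2,
\]
except with probability $2\exp(Cg-\gamma\xi^2Kg^2/3)$, by \eqref{eq:bern} and a union bound. This is at most $2e^{-c\gamma g}$ when $\gamma g$ exceeds a constant. For smaller $\gamma g$, the claimed probability bound is trivial.

Let $B$ be a largest $\hat\bx$-class, and put $p=P_{uu}(\hat\bx)$ for some $u\in B$. On the event above,
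\[
\sum_{u,v\in G}\|P_{uv}(\hat\bx)-P_{uv}\|\le2Kg^2\sqrt{3\xi}\le\eta|B|^2.
\]
Since $\|P_{uv}(\hat\bx)-p\|\le\eta$ on $B^2$, we obtain \eqref{eq:seed}.
\end{proof}

Let $\mu_B$ be the empirical law of the true embeddings in $B$. Under \eqref{eq:seed}, each system $(\bw^*,\mu_B,\bt^*_i,\bt^*_j)$ is $2\eta$-flat at $p$. We call it the system of $(i,j)$.

\begin{proof}[Proof of Lemma \ref{lem:peel}]
Take $\delta,r$ from Lemma \ref{lem:compact}. Put $\tau=(6K+1)\eta$, with $\eta$ so small that $2\tau+(r+3)\eta\le\delta$. In particular, $\eta\le\eps/4$.

\emph{The predictor.} We define a procedure $\cA_t(V)$ that guesses all labels within $V\subseteq[N]$, using only the data within $V$. If $t=0$ or $|V|<3$, it guesses arbitrarily. Otherwise it splits $V$, in index order, into three parts whose sizes differ by at most one. For each part $G$, with $H=V\setminus G$, it performs the following round.
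\begin{enumerate}[1.]
\item Obtain $(B,p)$ from $G$ by Lemma \ref{lem:seed}. Note that $|B|\ge|V|/(5q)$.
\item For $i\in H$, compute the statistics
\begin{equation}\label{eq:stat}
\avg_{u\in B}\ (Z_{iu}^I-p^I)\prod_{s=1}^hZ_{j_su,l_s}
\end{equation}
for all $I\subseteq[2K]$, $0\le h\le r$, distinct $j_1,\dots,j_h\in H\setminus\{i\}$ and $l_1,\dots,l_h\in[2K]$. \emph{Remove} $i$ if all of them have absolute value at most $\tau$. All these tests use the original set $H$.
\item For each removed $i$ and each $j\in H$, guess $S_{ij}$ by $\sgn(\avg_{u\in B}Z_{uj}-1/2)$.
\item Run $\cA_{t-1}(H')$, where $H'$ is the set of entities of $H$ that were not removed.
\end{enumerate}
Every pair in $V$ lies within at least one of the three sets $H$, so every label receives a guess. The first guess is kept. The predictor is $\cA_q([N])$.

For the first assertion, define the \emph{cost} of a collection of guesses as the vertex cover number of the edges that receive a wrong guess. For the second, define it as the number of these edges. Both costs are monotone and subadditive, and are at most $K|V|^2$ within $V$. In both cases (O2) fails.

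\emph{Good rounds.} Conditionally on the data within $G$, each statistic \eqref{eq:stat} is an average of independent bounded variables. Its factors involve distinct edges, so its mean is obtained by replacing $Z$ with $P$. Call the round \emph{good} if \eqref{eq:seed} holds and all statistics \eqref{eq:stat} and all averages $\avg_{u\in B}Z_{uj}$, $j\in H$, are within $\eta$ of their conditional means. By Lemma \ref{lem:seed} and Hoeffding's inequality, a round fails to be good with probability at most $C|V|^{r+1}e^{-c|V|}$. Such rounds, including their recursive calls, contribute at most $C$ to the expected cost, whatever $|V|$ is.

\emph{A good round eliminates a cell.} By \eqref{eq:seed}, some $u_0\in B$ has $\avg_{u\in B}\|P_{u_0u}-p\|\le2\eta$. If $i\in H$ is in the same cell, then $\avg_{u\in B}\|P_{iu}-p\|\le3\eta$. Since $|P_{iu}^I-p^I|\le2K\|P_{iu}-p\|$, the means of its statistics are at most $6K\eta$ in absolute value. Hence $i$ is removed. The cell of $u_0$ is thus occupied in $V$ and unoccupied in $H'$.

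\emph{Step 3 has bounded cost in a good round.} Suppose that the system of $(i,j)$ has mismatch at most $\eps/4$. Each coordinate of $\avg_{u\in B}P_{uj}$ then lies on the side of $1/2$ given by $S_{ij}$, at distance at least
\[
\eps(1-\eps/4)-\eps/8\ge3\eps/4.
\]
So the guess in Step 3 is correct.

Let $i$ be removed. The means of its statistics are at most $\tau+\eta$ in absolute value. If another $i'\in H$ lies in its cell, then for every $l$,
\[
\avg_{u\in B}(P_{iu,l}-p_l)^2\le\avg_{u\in B}(P_{iu,l}-p_l)(P_{i'u,l}-p_l)+\eta\le2(\tau+\eta)+\eta\le\delta.
\]
Here we used the statistics with $I=\{l\}$ and $h=0,1$. By Lemma \ref{lem:compact}(b), all guesses made for $i$ are correct. Wrong guesses can therefore come only from removed entities that are alone in their cell within $H$. There are at most $q$ of them, so the vertex cover cost is at most $q$.

Now suppose that (O3) fails. If the cell of $j$ has at least $r+1$ members in $H$, choose $r$ of them different from $i$ and use them in \eqref{eq:stat}. Replacing each $P_{j_su,l_s}$ by $P_{ju,l_s}$ changes the mean by at most $r\eta$. The system of $(i,j)$ thus satisfies the hypothesis of Lemma \ref{lem:compact}(c), and the guess is correct. Errors are left only for at most $q$ choices of $i$ and $qr$ choices of $j$. They affect at most $2Kq^2r$ edges.

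\emph{The recursion.} The set $H'$ and the event that the round is good depend only on edges with an endpoint in $G$. They are independent of the data within $H$. Let $f(t)$ be the supremum of the expected cost of $\cA_t(V)$ over all $N$, all $\bx^*\in\Theta_\eps$ and all deterministic $V$ occupying at most $t$ cells. We have proved
\[
f(0)=0,\qquad f(t)\le3\big(C+f(t-1)\big).
\]
Hence $f(q)<\infty$, which gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The bound $CN$ is Lemma \ref{lem:erm}. If (O1) fails, use the labels of any member of $\cC$, or arbitrary labels if $\cC$ is empty. Lemma \ref{lem:conf} gives, with constants independent of $\gamma$,
\begin{equation}\label{eq:logsq}
R_N\le C\gamma^{-2}\log^2\nu+CN^2\nu^{-2}\le C\gamma^{-2}\log^2\nu .
\end{equation}

If (O2) fails, so does (O1). Take $\tilde Y$ from Lemma \ref{lem:peel}. Among the label tensors of members of $\cC$, choose $\hat Y$ to minimize $\vc(\hat Y,\tilde Y)$. When $\bx^*\in\cC$, we have $\vc(\hat Y,Y^*)\le2\vc(\tilde Y,Y^*)$, and the wrong edges of $\hat Y$ have at most $C\log N$ endpoints. Their number is then at most $C\vc(\tilde Y,Y^*)\log N$. The event $\bx^*\notin\cC$ contributes at most $C$ to the expectation. Thus $R_N\le C\log N$.

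The case in which (O3) fails is part of Lemma \ref{lem:peel}.

Suppose that (O4) fails. For each ordered pair $i\ne j$, apply Lemma \ref{lem:seed} to $G=[N]\setminus\{i,j\}$ with $\eta=\delta/2$. Choose any system that is $\delta$-flat at $p$ and whose moments in Lemma \ref{lem:compact}(d) are within $\delta$ of $\avg_{u\in B}Z_{iu}^IZ_{ju}^{I'}$. Use its values $S(\bb,\bb)$ and $S(\bb,\bc)$ as guesses for $S_{ii}$ and $S_{ij}$. If there is no such system, guess arbitrarily. By Lemma \ref{lem:seed} and Hoeffding's inequality, the system of $(i,j)$ qualifies except with probability $Ce^{-cN}$. When it qualifies, Lemma \ref{lem:compact}(d) shows that the guesses are correct. Summing over pairs finishes the proof.
\end{proof}

For the lower bounds, we bound the Bayes risk under priors on $\Theta_\eps$. Several cases use the following two-point inequality.

\begin{lemma}\label{lem:two}
Suppose that, independently of all other parameters, $\bt_i$ equals $\bb$ with probability $\pi$ and $\ba$ otherwise. Condition on the other parameters and on $\cS$. Let $X$ be the number of observed edges whose probability changes when $\bt_i$ switches from $\ba$ to $\bb$. Any edge whose label changes under this switch is mispredicted with conditional probability at least $\min\{\pi,(1-\pi)\beta^X\}$.
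\end{lemma}

\begin{proof}
The two mass functions of the data satisfy $f_{\ba}\ge\beta^Xf_{\bb}$. The Bayes error is $\sum\min\{\pi f_{\bb},(1-\pi)f_{\ba}\}$, which is at least the stated quantity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the first two cases we allow any $\gamma$ for which $\nu=\gamma N$ is large. Put $\ell$ specified entities at $\bc$. Put each other entity independently at $\bb$ with probability $\pi$ and at $\ba$ otherwise. For each such entity $i$, at least $\ell$ edges between $i$ and the entities at $\bc$ change label with $\bt_i$.

\emph{(O1).} Take $\ell=\lceil1/\gamma\rceil$ and $\pi=1/2$. Only edges between $i$ and the entities at $\bc$ count in $X$, so $E[X]\le4K$. Lemma \ref{lem:two} and Jensen's inequality give
\begin{equation}\label{eq:low1}
R_N\ge(N-\ell)\ell\beta^{4K}/2\ge cN/\gamma.
\end{equation}

\emph{(O2).} Take $\ell=\lceil c_0\gamma^{-1}\log\nu\rceil$ and $\pi=\ell/N$, where $c_0=1/(20K\log(1/\beta))$. Only loops at $i$ and edges between $i$ and entities at $\bb$ or $\bc$ count in $X$. Hence $E[X]\le5K\gamma\ell$. With probability at least $1/2$, we have $X\le10K\gamma\ell$, and so $\beta^X\ge\beta^{10K}\nu^{-1/2}$. Since $\pi\le(c_0\log\nu+1)/\nu$, the minimum in Lemma \ref{lem:two} then equals $\pi$ for large $\nu$. Therefore
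\begin{equation}\label{eq:low2}
R_N\ge(N-\ell)\ell\pi/2\ge c\gamma^{-2}\log^2\nu.
\end{equation}

In the next two cases we reveal all of $Y$, which can only reduce the Bayes risk.

\emph{(O3).} Put $\ell=\lfloor c_0\log N\rfloor$ specified entities at $\bc$, with the same $c_0$. Choose $J$ uniformly among the other entities and put it at $\bb$. Draw the remaining embeddings independently from $\mu$.

Let $f_0$ be the law of $Y$ when all $N-\ell$ embeddings are drawn from $\mu$, and let $f_i$ be its law given $J=i$. Given $J=i$, the embedding of another entity $u$ drawn from $\mu$ affects only the edges between $i$ and $u$. This follows from flatness and the constancy of $P(\cdot,\bc)$. After integration, these groups of edges are independent with law $\Ber(p)$, as they are under $f_0$. So $f_i$ and $f_0$ are product laws that differ only on the loops at $i$ and the edges between $i$ and the entities at $\bc$. Thus
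\[
\beta^{K(2\ell+1)}\le f_i/f_0\le\beta^{-K(2\ell+1)}.
\]
For large $N$, every posterior probability $\pi_i=\Pr(J=i\mid Y)$ is at most $\beta^{-2K(2\ell+1)}/(N-\ell)\le1/2$.

Fix an entity $j$ at $\bc$ and a coordinate $l$ in which the labels in (O3) differ. Predicting $S_{ij,l}$ is equivalent to deciding whether $J=i$. The posterior expected number of errors over $i$ is at least $\sum_i\min\{\pi_i,1-\pi_i\}=1$. Summing over $j$ gives $R_N\ge\ell$.

\emph{(O4).} Choose one of the two systems with equal probabilities and use its $\bw$. Put entities $1$ and $2$ at its points $\bb$ and $\bc$, and draw the others independently from its $\mu$. The edges outside $\{1,2\}^2\times[K]$ have the same joint law under both choices. Given the choice, they are independent of the $4K$ edges inside, and each outcome of the latter has probability at least $\beta^{4K}$. Some label inside differs between the two choices. Hence $R_N\ge\beta^{4K}/2$.

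\emph{Assumption \ref{as:nondeg}.} Put entity $1$ at $\ba$ or $\bb$ with equal probabilities, and all others at $\bc$. Lemma \ref{lem:two} gives $R_N\ge\beta^{2KN}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
We have $n/m\asymp\nu$. The first case follows from Lemma \ref{lem:erm} and \eqref{eq:low1}, and the second from \eqref{eq:logsq} and \eqref{eq:low2}. It remains to show that $R_N\asymp\gamma^{-2}$ in the distance model.

\emph{Lower bound.} Let $\bm e$ be a small nonzero vector, and give every relation the parameter $(\bm0,2\|\bm e\|_2^2)$. The scores on $\{\bm0,\bm e,-\bm e\}$ are $2$, $1$ or $-2$ times $\|\bm e\|_2^2$, so this set is admissible for small $\eps$. Put $s=\lceil1/\gamma\rceil+1$ entities independently and uniformly at $\pm\bm e$, and the rest at $\bm0$. Switching one of these $s$ embeddings changes its labels with the other $s-1$ and affects no other edge. Lemma \ref{lem:two} applies with $E[X]\le4K$. It gives $R_N\ge s(s-1)\beta^{4K}/2\ge c\gamma^{-2}$.

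\emph{Upper bound.} Use the procedure $\cA_t$ with $\eta=\delta/7$ and a simpler Step 2: remove $i$ if $\|\avg_{u\in B}Z_{iu}-p\|\le6\eta$. The cost is the number of edges that receive a wrong guess. We claim that if all but at most $s$ entities of $V$ lie in $t$ specified cells, the expected cost of $\cA_t(V)$ is at most $C_t(s^2+\gamma^{-2})$. Taking $t=q$ and $s=0$ then proves the theorem.

We use induction on $t$. The claim is immediate if $t=0$, $|V|<3$ or $|V|\le10qs$. Otherwise $s<|B|/2$ in each round. The failure of \eqref{eq:seed} contributes at most $C|V|^2e^{-c\gamma|V|}\le C\gamma^{-2}$. Call $i\in H$ \emph{bad} if $\|\avg_{u\in B}(Z_{iu}-P_{iu})\|>\eta$, and let $D$ be the number of bad entities. By \eqref{eq:bern},
\[
E[D^2]\le|V|\,E[D]\le C|V|^2e^{-c\gamma|V|}\le C\gamma^{-2}.
\]

Assume \eqref{eq:seed}. If a removed entity $i$ is not bad, then $\|\avg_{u\in B}P_{iu}-p\|\le\delta$. By Lemma \ref{lem:compact}(e), the guess of $S_{ij}$ in Step 3 is correct unless $j$ is bad. Step 3 therefore costs at most $2K|V|D$.

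By Markov's inequality, at least half of the $u\in B$ satisfy $\avg_{v\in B}\|P_{uv}-p\|\le4\eta$. One of them lies in a specified cell. Every entity of $H$ in that cell is removed unless it is bad. So all but at most $s+D$ entities of $H'$ lie in $t-1$ cells. These objects are independent of the data within $H$. By induction, the recursive call contributes at most $C_{t-1}(E[(s+D)^2]+\gamma^{-2})$. Adding the three rounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
\emph{The score.} For each $t\ge1$, divide $[\frac12+2^{-t-1},\frac12+2^{-t}]$ into $2^t+t+1$ equal intervals. Name the interior division points $\alpha_{t,v}$, $v\in\{-1,1\}^t$, and $\omega_{t,s}$, $s\in[t]$. Each is at distance at least $4^{-t-1}$ from every other named point. Put $\delta_t=4^{-t}/2$ and
\[
\Psi(\alpha_{t,v},\omega_{t,s})=\delta_tv_s,
\]
and let $\Psi$ vanish on all other ordered pairs of named points. This function is $4$-Lipschitz. Extend it to a Lipschitz function on $[-1,1]^2$ and truncate it to $[-1/8,1/8]$. With $h(\theta)=\sin(2\pi\theta)1_{\theta\le0}$ and $g(\theta)=\min\{1,2\theta_+\}$, define
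\[
\sigma(\phi(\theta,\theta',w))=\frac{1+\eps}2+\frac14h(\theta)h(\theta')+g(\theta)g(\theta')\Big(\frac14+\Psi(\theta,\theta')\Big).
\]
The right side lies in $[1/4,15/16]$, so $\phi$ is Lipschitz.

\emph{The minimax risk.} A pair for which both products vanish violates the margin. Every admissible set therefore lies in $\{h\ne0\}$ or in $\{g\ne0\}$. Let $\chi(\theta)=-1$ if $h(\theta)<0$, and $\chi(\theta)=1$ otherwise. On an admissible set, the label of a pair is $1$ exactly when $\chi(\theta)\chi(\theta')=1$.

In a flat system, $\chi$ has a constant value $\chi_0$ on $\supp\mu$, because loops have label $1$. The means of the law in (O4) determine $\chi(\bb)\chi_0$ and $\chi(\bc)\chi_0$, hence $S(\bb,\bc)$. So (O4) fails. Two points with $h=1$ and $h=-1$ form an admissible set and verify Assumption \ref{as:nondeg}. Theorem \ref{thm:class} gives $-\log R_N\asymp N$.

\emph{The likelihood.} Let $\ell=\lfloor c_0\log N\rfloor$, where $c_0>0$ is chosen below. Take $\bx^*$ with $h(\theta_i^*)=-1$ for $i\le\ell$ and $h(\theta^*_i)=1$ for $i>\ell$. Put
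\[
\xi_\lambda=1_{\lambda\in\cS}\frac{Y_\lambda-M^*_\lambda}{M^*_\lambda(1-M^*_\lambda)},\qquad\Delta_\lambda=M_\lambda(\bx)-M^*_\lambda.
\]
The $\xi_\lambda$ are independent, centered and bounded, with variances at least $4\gamma$. We have
\[
l(\bx)-l(\bx^*)=\sum_\lambda\log(1+\xi_\lambda\Delta_\lambda).
\]
The arguments of the logarithm lie in a fixed compact subset of $(0,\infty)$. On this range,
\begin{equation}\label{eq:log}
z-Cz^2\le\log(1+z)\le z-cz^2.
\end{equation}

\emph{Parameters with few positive embeddings gain little.} An $N\times N$ matrix with independent, centered, uniformly bounded entries has operator norm at most $C\sqrt N$ with probability tending to one \citep[Theorem 4.4.5]{vershynin}. We work on the event that this holds for $(\xi_{ijk})_{ij}$ and $(\xi_{ijk}^2-E\xi_{ijk}^2)_{ij}$, for all $k$.

For $\bx\in\Theta$, let $G=\{i:\theta_i>0\}$. Let $\Delta^\circ$ be the matrix $(\Delta_{ijk})_{ij}$, which does not depend on $k$, with its $G\times G$ block replaced by zero. Writing $h_i=h(\theta_i)$ and $h_i^*=h(\theta_i^*)$, we have
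\[
4\Delta^\circ_{ij}=h_ih_j-h_i^*h_j^*+h_i^*1_{i\in G}\,h_j^*1_{j\in G}.
\]
So $\Delta^\circ$ has rank at most $3$. Its entrywise square has rank at most $9$ and Frobenius norm at most $\|\Delta^\circ\|_2$. By \eqref{eq:log} and the operator norm bounds, the edges outside $G\times G$ contribute at most
\[
C\sqrt N\|\Delta^\circ\|_2-c\|\Delta^\circ\|_2^2\le CN-\tfrac c2\|\Delta^\circ\|_2^2
\]
to $l(\bx)-l(\bx^*)$. The edges inside contribute at most $C|G|^2$. Also $\|\Delta^\circ\|_2^2\ge|G|(N-|G|)/8$. Hence there is $c_1>0$ such that
\begin{equation}\label{eq:small}
l(\bx)-l(\bx^*)\le CN\quad\text{whenever }|G|\le c_1N.
\end{equation}

\emph{One parameter gains order $N\log N$.} Put $n_t=\lfloor N/(3t)\rfloor$ and $a_t=\delta_t\sqrt{n_t}$. For a small constant $\kappa>0$, let $t$ be the first index with $a_t\le\kappa$. Then $t\asymp\log N$. Since $a_{t-1}/a_t\to4$, we also have $a_t\ge\kappa/5$ for large $N$.

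Among the entities $i>\ell$, fix disjoint sets $A,B_1,\dots,B_t$ with $|A|=\lfloor N/3\rfloor$ and $|B_s|=n_t$. For $i\in A$, put $W_{is}=\sum_{j\in B_s}\sum_k\xi_{ijk}$. Define $\bx'$ as follows. Place $B_s$ at $\omega_{t,s}$. Place $i\in A$ at $\alpha_{t,v}$, where $v_sW_{is}=|W_{is}|$ for all $s$. Place all other entities at $\omega_{1,1}$. All resulting probabilities exceed $5/8$, so $\bx'\in\Theta_\eps$.

By \eqref{eq:log}, the edges from $i\in A$ to $B_s$ contribute at least $\delta_t|W_{is}|-Ca_t^2$. These variables are independent and have bounded variances. H\"older's inequality gives
\[
E|W_{is}|\ge(EW_{is}^2)^{3/2}(EW_{is}^4)^{-1/2}\ge c\sqrt{n_t}.
\]
Their means are therefore at least $ca_t-Ca_t^2$, which is bounded below by a positive constant if $\kappa$ is small. By Chebyshev's inequality, their sum is at least $c_2N\log N$ with probability tending to one, where $c_2$ does not depend on $c_0$.

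The only other edges with $\Delta_\lambda\ne0$ join $[\ell]$ to its complement. They contribute at least $-CN\ell$. For small $c_0$, we conclude that
\[
l(\bx')-l(\bx^*)\ge\tfrac12c_2N\log N.
\]

\emph{Conclusion.} The penalty in \eqref{eq:pmle} is $o(N\log N)$ uniformly on $\Theta$. By \eqref{eq:small}, every maximizer over $\Theta$ or $\Theta_\eps$ has $|G|>c_1N$. Every edge with an endpoint in $G$ has fitted probability strictly above $1/2$. The edges between $G\setminus[\ell]$ and $[\ell]$ have true label $0$. There are thus at least $\ell(c_1N-\ell)\ge cN\log N$ errors.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
We check the obstructions and apply Theorems \ref{thm:upper} and \ref{thm:lower}. In each construction, all relations have the same parameter, and vectors are padded with zeros if necessary. The scores \eqref{eq:bil} and \eqref{eq:comb} are homogeneous, so their constructions can be scaled into the given balls. All scores that occur are nonzero, which gives admissibility for small $\eps$.

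We use one fact about a symmetric bilinear form on $\mathbb R^2$:
\begin{equation}\label{eq:radical}
\langle\bm z,\bm z\rangle\ne0,\quad\langle\bm z,\bm e\rangle=\langle\bm e,\bm e\rangle=0\quad\Longrightarrow\quad\langle\bm e,\cdot\rangle=0.
\end{equation}
Indeed, either $\bm e=\bm0$, or $\bm z$ and $\bm e$ span the plane.

\emph{Distance score.} By \eqref{eq:identity}, the measure of a flat system is a point mass, and the mixture identity in (O3) forces $\bb$ to be its atom. So (O3) fails. For (O4), use the set $\{\bm0,\pm\bm e\}$ from the proof of Theorem \ref{thm:sparse}. Take $\mu$ concentrated at $\bm0$, $\bb=\bm e$ and $\bc=\pm\bm e$.

\emph{Bilinear score.} For $d\ge3$, (O1) holds with
\[
\bm y=(1,1,-1),\quad\ba=(1,0,0),\quad\bb=(1,1,1),\quad\bc=(1,-2,0).
\]
For $d=2$, deleting the third coordinates gives (O2). If the equalities in (O1) hold, apply \eqref{eq:radical} in each relation with $\bm z=\ba$ and $\bm e=\bb-\ba$. It gives $P(\ba,\cdot)=P(\bb,\cdot)$, so (O1) fails.

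For $d=1$, the equality $y_1u^2=y_1uv\ne0$ shows that the measure of a flat system is a point mass, say at $u$. Let $\phi_k$ be the score in relation $k$. Then
\[
\phi_k(\theta,\theta')=\phi_k(\theta,u)\phi_k(\theta',u)/\phi_k(u,u).
\]
So $p$ and the law in (O4) determine the labels, and (O4) fails. Two points of opposite signs verify Assumption \ref{as:nondeg}.

\emph{Combined score.} For $d\ge3$, (O1) holds with
\[
\bm y=(1,1,-1),\quad\bm z=(1,0,0),\quad\ba=\bm0,\quad\bb=(0,1,1),\quad\bc=(0,1,-1).
\]
The score is $-3$ between $\bb$ and $\bc$, and $1$ on all other pairs.

For $d=2$, suppose that $P(\bv,\bu)=P(\bu,\bu)$ on an admissible set, and put $\bm e=\bv-\bu$. In each relation, $\langle\bm e,\bm e\rangle_{\bm y}\pm2\langle\bm e,\bm z\rangle_{\bm y}=0$ for both signs, and $\langle\bm z,\bm z\rangle_{\bm y}\ne0$. By \eqref{eq:radical}, $P(\bv,\cdot)=P(\bu,\cdot)$. In a flat system, $P(\bb,\bu)$ is therefore constant on $\supp\mu$. The mixture identity in (O3) makes this constant $p$, which implies $P(\bb,\cdot)=P(\bu,\cdot)$. So (O3) fails. With $\bm y=(1,-1)$ and $\bm z=(\sqrt2,0)$, the score on the second coordinate axis is $2-(u_2-v_2)^2$. This gives (O4), as for the distance score.

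For $d=1$, every nonzero score has the sign of $y$, so Assumption \ref{as:nondeg} fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Take $\bw=(1,-1,\dots,-1)$, let $\mu$ be uniform on $\{\theta^{(1)},\theta^{(2)}\}$, and put $\bb=\theta^{(3)}$ and $\bc=\theta^{(4)}$. This is a system, flat at $p=(0.7,\dots,0.7)$, and $P(\bu,\bc)$ is constant on $\supp\mu$. One coordinate of $P(\bb,\bu)$ is $0.8$ or $0.6$ with equal probabilities, and the others are $0.7$. The mixture is therefore $\Ber(p)$. Since $A_{34}<0<A_{14}=A_{24}$, (O3) holds.

Suppose that (O2) holds, with labels differing in relation $k$. Then $w_k>0$. By admissibility, each of $\ba,\bb,\bc$ has $h_s>0$ for exactly one $s$, which we call its type. The labels in relation $k$ are given by the signs of the corresponding entries of $A$. Let $s$ and $t$ be the types of $\ba$ and $\bb$. The equality $P(\ba,\bb)=P(\ba,\ba)$ forces $A_{st}=A_{ts}>0$. Hence $s=t$ or $\{s,t\}=\{1,2\}$. In either case, rows $s$ and $t$ of $A$ have the same signs, and so do columns $s$ and $t$. This is a contradiction, so (O2) fails. Theorems \ref{thm:upper} and \ref{thm:lower} now give $R_N\asymp\log N$.
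\end{proof}

\end{document}
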